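# Unconditioned Deep Gaussian Process Posteriors Can Be Polynomially Suboptimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known contraction rates for deep Gaussian process regression rely on a safeguard, such as conditioning the layers on smoothness constraints or tempering the likelihood. We show that such safeguards cannot be dropped in general. The prior has fixed width and depth, smooth hidden layers with fixed kernels, and a Brownian output layer. At every smooth nonconstant regression function of the allowed range, its posterior lies at distance $n^{-1/5}$ from the truth, up to logarithms. Conditioning on an event of prior probability arbitrarily close to one restores the benchmark rate $n^{-1/4}$, and every tempered posterior has the exact rate $n^{-1/3}$. A similar gap occurs for Brownian motion iterated four or more times, where we determine both exponents at the zero function. The proofs separate single compositional paths from their superpositions: a posterior draw is one path, whereas the marginal likelihood averages over paths.

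## 1 Introduction

What depth contributes to a Bayesian procedure depends on which sample paths the posterior selects. For a single Gaussian process this is well understood. The contraction rate is governed by the prior mass of small balls around the truth, both from above (van der Vaart and van Zanten, 2008) and from below (Castillo, 2008). Single Gaussian processes cannot learn compositional functions optimally (Giordano et al., 2022), which is one reason to compose them (Damianou and Lawrence, 2013).

The contraction theory for such compositions modifies either the prior or Bayes' rule. Finocchio and Schmidt-Hieber (2023) obtain nearly minimax rates after conditioning every layer on a set of stable paths. They argue that composition produces wild paths that must be suppressed, and compare this step with batch normalization. Bachoc and Lagnoux (2021) and Abraham and Deo (2023) also constrain the layers, and note that their proofs require it. Castillo and Randrianarisoa (2024) remove the conditioning, but temper the likelihood or add a suitable prior on the noise variance. These works leave a basic question undecided: *does the ordinary posterior of a deep Gaussian process attain the same regression rates without conditioning, so that the safeguards are artifacts of the proofs?*

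We show that the answer is no. We also determine, up to logarithms, how slow the posterior is in our examples.

**Why paths and superpositions?** Our starting point is the Variation Brownian Kernel Ladder of Mohammadigohari (2026). That construction keeps a compositional path, ending in a Brownian profile, separate from the superposition of many paths. It also controls the outer Brownian layer through the threshold sets of the lower support, that is, through the ordering of the inputs. Our priors are modeled on such paths, and both ideas have analogues in our proofs. An ordering argument shows that a single path is within $\varepsilon$ of the truth with prior probability at most about $e^{-c/\varepsilon}$, whatever its hidden layers are. The marginal likelihood is a superposition, and it can be much larger than this bound suggests. Indeed, the hidden layers can turn errors of size $a$ into nearly centered, conditionally independent noise. Such errors cost $na^4$ in log-likelihood instead of $na^2$. Balancing $1/a$ against $na^4$ gives the exponent $1/5$.

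**Relation to Bayesian lower bounds.** Prior mass alone controls tempered posteriors (Zhang, 2006; Bhattacharya et al., 2019). It does not control ordinary posteriors: Barron et al. (1999) built an inconsistent prior from oscillating densities whose mixture imitates the truth. Their example is the closest precedent for our mechanism. Here the oscillations come from ordinary Gaussian layers, none of which depends on $n$. We pass from the marginal likelihood to a lower bound as in Castillo (2008).

**Depth, dithering, and iterated processes.** The multiplication of oscillations by depth is familiar from Telgarsky (2016). Adding noise to average out the error of a nonlinear device is known as dithering (Gray and Stockham, 1993). The supremum-norm small-ball exponent of iterated Brownian motion is due to Aurzada and Lifshits (2009).

**Scope of the results.** The architecture is fixed and the noise variance is known. Our first example needs very smooth hidden layers and a large constant depth, which we have not optimized. It covers Matérn layers but not squared-exponential ones. The second example needs only width one and depth four, but compares the ordinary posterior only with tempered ones. We do not claim that every deep Gaussian process is suboptimal.

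The paper makes three contributions.

1. **Necessity of conditioning.** We exhibit a deep Gaussian process whose posterior has radius $n^{-1/5}$ up to logarithms, against at most $n^{-1/4}$ after conditioning and exactly $n^{-1/3}$ after tempering.
2. **Draws versus means.** For the same prior, the posterior mean has error at most $n^{-2/5}$, up to logarithms and on average over sample sizes.
3. **Iterated Brownian motion.** We find the ordinary and tempered exponents at zero for every depth $L\ge4$.

Section 2 defines the models. Section 3 states the posterior results, and Section 4 states the estimates behind them. Section 5 concludes. Proofs are in Section 6, cited results in Appendix A, and auxiliary lemmas in Appendix B.

| Result | Content |
|---|---|
| Theorem 1 | Radius of the unconditioned posterior |
| Theorem 2 | Rates after conditioning or tempering |
| Corollary 1 | Escape from stable paths; accuracy of the mean |
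| Theorem 3 | Iterated Brownian motion |
| Propositions 1–3 | Prior mass and marginal likelihood |

*Table 1: Main results.*

## 2 Notation

Write $Q_p=[-1,1]^p$, and let $\Psi(t)=\max\{-1,\min\{t,1\}\}$ act coordinatewise. Brownian motions are two-sided, with covariance $(|s|+|t|-|s-t|)/2$. The corresponding reproducing kernel Hilbert space (RKHS) consists of the absolutely continuous $h$ with $h(0)=0$ and finite squared norm $\int h'^2$. Positive constants $c,C$ may depend on the prior, the design law, the truth and the tempering exponent, but not on $n$. Throughout, $n$ is sufficiently large.

### 2.1 Regression Model

The data $\mathcal D_n$ are $n$ independent pairs with
$$Y_i=f_0(X_i)+\xi_i,\qquad X_i\sim\mu,\qquad \xi_i\sim N(0,1),$$
where $\xi_i$ is independent of $X_i$. The law $\mu$ has a density on $Q_d$ bounded away from zero and infinity, and $\|\cdot\|$ is the $L^2(\mu)$ norm. With $\Delta_i=f(X_i)-f_0(X_i)$, the likelihood ratio is
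$$\mathcal L_n(f)=\prod_{i=1}^n e^{\xi_i\Delta_i-\Delta_i^2/2}.$$
For a prior $\Pi$ and $0<\rho\le1$, set
$$\mathcal M_{n,\rho}=\int\mathcal L_n^\rho\,d\Pi,\qquad \Pi_\rho(A\mid\mathcal D_n)=\frac1{\mathcal M_{n,\rho}}\int_A\mathcal L_n^\rho\,d\Pi .$$
The case $\rho=1$ is the ordinary posterior, for which we omit the index. The cases $\rho<1$ are the tempered posteriors. A posterior is *located in* $[x_n,y_n]$ if its mass on $\{x_n\le\|f-f_0\|\le y_n\}$ tends to one in probability.

### 2.2 Deep Gaussian Processes with a Brownian Output Layer

**Hidden layers.** Let $2\le m\le r$ be integers. A centered Gaussian process on $Q_p$ has *type* $(m,r)$ if its paths are almost surely in $C^m(Q_p)$ and its RKHS $\mathbb H$ contains $C^r(Q_p)$, with $\|h\|_{\mathbb H}\le C\|h\|_{C^r}$. A Matérn process of smoothness $\alpha>m$ has type $(m,r)$ whenever $r\ge\alpha+p/2$, since its RKHS is the Sobolev space of order $\alpha+p/2$ (van der Vaart and van Zanten, 2011).

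**Unconditioned prior.** Put $d_0=d$, $d_1=\dots=d_{L-1}=D$ and $d_L=1$. Let $Z_l:Q_{d_{l-1}}\to\mathbb R^{d_l}$ have coordinates of type $(m,r)$, and let $B$ be a Brownian motion. All these scalar processes are independent. The prior $\Pi$ is the law of
$$f=\Psi\circ B\circ u,\qquad u=\Psi\circ Z_L\circ\dots\circ\Psi\circ Z_1. \tag{1}$$
The clipping is as in Castillo and Randrianarisoa (2024). With $\bar d=\max\{d,D\}$, we assume
$$D\ge3,\qquad m\ge10\bar d+1,\qquad L\ge331r^2. \tag{2}$$
For example, $d=1$, $D=3$ and Matérn layers of smoothness $32$ are admissible, with $m=31$ and $r=34$.

**Conditioned prior.** Let $\mathcal S_K$ be the event that every coordinate of every $Z_l$ has $C^m$ norm at most $K$. Let $\Pi^K$ be the law of $f$ given $\mathcal S_K$. This is a simplified form of the conditioning of Finocchio and Schmidt-Hieber (2023). The probability of $\mathcal S_K$ tends to one as $K\to\infty$.

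**Remark 1.** Their benchmark rate, equation (5.1) of the arXiv version, is
$$\max\{n^{-1/4},\,n^{-m/(2m+2\bar d)}\}=n^{-1/4}$$
for hidden smoothness $m$ and output smoothness $1/2$.

## 3 Statistical Properties of the Posteriors

### 3.1 Smooth Hidden Layers

We first locate the ordinary posterior.

**Theorem 1** (Radius of the unconditioned posterior). *Let $\Pi$ be the prior (1) and assume (2). Let $f_0\in C^r(Q_d)$ be nonconstant, with $\|f_0\|_\infty\le1/2$. Then $\Pi(\cdot\mid\mathcal D_n)$ is located in*
$$\big[\,c\,n^{-1/5}(\log n)^{-8/5},\ \ C\,n^{-1/5}(\log n)^{2/5}\,\big].$$

Either safeguard gives a faster rate, on a larger class of regression functions.

**Theorem 2** (Conditioning and tempering). *Assume (2), and let $f_0=g_0\circ u_0$. Here $u_0\in C^r(Q_d)$ satisfies $\|u_0\|_\infty\le1/2$, and $g_0:[-1,1]\to[-1,1]$ is $\beta$-Hölder with $g_0(0)=0$ and $1/2\le\beta\le1$.*

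*(i) For all sufficiently large $K$, the ordinary posterior of $\Pi^K$ is located in $[0,Cn^{-1/4}]$.*

*(ii) For every $\rho<1$, $\Pi_\rho(\cdot\mid\mathcal D_n)$ is located in $[0,Cn^{-\beta/(2\beta+1)}]$.*

*(iii) If $f_0$ is as in Theorem 1, then for every $\rho<1$ it is located in $[cn^{-1/3},Cn^{-1/3}]$.*

The functions in Theorem 1 correspond to $g_0(t)=t$. At each of them, removing the conditioning loses a power of $n$.

**Corollary 1** (Posterior draws and posterior means). *Under the assumptions of Theorem 1, the following hold.*

*(i) For every $K$, the posterior probability of $\mathcal S_K$ tends to zero in probability.*

*(ii) If $\hat f_j$ is the posterior mean given the first $j$ observations, then*
$$\frac1n\sum_{j=0}^{n-1}\mathbb E\|\hat f_j-f_0\|^2\le Cn^{-4/5}(\log n)^{8/5}.$$

Thus the data select the wild paths, and the loss of accuracy lies in the spread of the posterior.

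**Remark 2.** Clipping is not the cause. Suppose the hidden processes are defined on the whole space, with restrictions to the cubes of type $(m,r)$. Then the lower bound in Theorem 1 also holds for $B\circ Z_L\circ\dots\circ Z_1$, with the same proof. Proposition 1 uses only the monotonicity of $\Psi$, the event in Proposition 2 never activates clipping, and Lemma B1(i) needs no boundedness.

### 3.2 Iterated Brownian Motion

Replacing every profile of a Brownian ladder path by a Brownian motion gives a prior with no smoothness or width parameters.

**Theorem 3** (Iterated Brownian motion). *Let $d=1$, $L\ge4$, $\lambda=1-2^{-L}$ and $f_0=0$. Let $\Pi$ be the law of $\Psi\circ B_L\circ\dots\circ B_1$, where the $B_j$ are independent Brownian motions on $\mathbb R$.*

*(i) The ordinary posterior is located in*
$$\big[\,c\,n^{-\lambda/(1+4\lambda)}(\log n)^{-4},\ \ C\,n^{-\lambda/(1+4\lambda)}\log n\,\big].$$

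*(ii) Every tempered posterior is located in $[c\,n^{-\lambda/(1+2\lambda)},\,C\,n^{-\lambda/(1+2\lambda)}]$.*

For $L=4$ the exponents are $15/76$ and $15/46$, while a single Brownian motion gives $1/4$. The added layers increase the prior mass near the truth and nevertheless slow the posterior.

## 4 Approximation by Single Paths and by Mixtures

The first estimate holds uniformly over the hidden support.

**Proposition 1** (Single paths). *Let $f_0\in C^1(Q_d)$ be nonconstant. There is $c>0$ such that, for every continuous $u:Q_d\to\mathbb R$ and every integer $M\ge5$,*
$$\mathbb P\big(\|\Psi\circ B\circ u-f_0\|\le c/M\big)\le2e^{-(M-1)/8}.$$

The usual small-ball argument therefore cannot bound the marginal likelihood below by more than $e^{-cn^{1/3}}$. Averaging over paths does much better.

**Proposition 2** (Mixtures). *Under the assumptions of Theorem 1, put $T_n=n^{1/5}(\log n)^{8/5}$. For every design with $\min_{i\ne j}|X_i-X_j|_\infty\ge n^{-3}$,*
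$$\mathbb E_\xi\big[1/\mathcal M_n\big]\le e^{CT_n}.$$

Both estimates have counterparts for iterated Brownian motion.

**Proposition 3** (Iterated Brownian paths and mixtures). *Under the assumptions of Theorem 3, the following hold.*

*(i) For all large integers $M$,*
$$\Pi(\|f\|_\infty\le M^{-\lambda})\ge e^{-CM},\qquad \Pi(\|f\|\le cM^{-\lambda})\le Ce^{-cM}.$$

*(ii) With probability tending to one over the design,*
$$\mathbb E_\xi\big[1/\mathcal M_n\big]\le\exp\big(Cn^{1/(1+4\lambda)}\log^4n\big).$$

## 5 Conclusion

Conditioning and tempering can change the polynomial contraction rate of a deep Gaussian process in well-specified regression. The marginal likelihood rewards families of paths whose errors cancel on average, and the posterior then draws individual members of those families. It remains open whether this happens when all layers are squared-exponential, and what the exact exponents are for two or three Brownian layers.

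## 6 Proofs

### 6.1 Proof of Theorem 1

By a union bound, the separation condition of Proposition 2 fails with probability at most $C/n$. Markov's inequality then gives $\mathbb P(\mathcal M_n\ge e^{-C_1T_n})\to1$ for some $C_1$.

Apply Proposition 1 conditionally on $u$, with $M=\lceil C_2T_n\rceil$ and $C_2$ large. It gives $\Pi(\|f-f_0\|\le c/M)\le e^{-2C_1T_n}$. By Lemma B1(i) and (iii), the posterior is located in $[c/T_n,\,C(T_n/n)^{1/4}]$. This is the stated interval. ∎

### 6.2 Proof of Theorem 2

**Step 1: prior mass.** Put $\varepsilon=n^{-\beta/(2\beta+1)}$ and $\eta=\varepsilon^{2-1/\beta}\in[\varepsilon,1]$. Assign a target to each hidden layer:

- $x\mapsto(u_0(x),0,\dots,0)$ to the first;
- $y\mapsto(y_1,0,\dots,0)$ to the intermediate ones;
- $y\mapsto\eta y_1$ to the last.

By Lemma B4 and (2), with probability at least $e^{-Cn^{1/5}}$ every coordinate is within $n^{-2}$ of its target in $C^1$ and within a constant of it in $C^m$. This event lies in $\mathcal S_K$ for large $K$, and on it $\|u-\eta u_0\|_\infty\le Ln^{-2}$.

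Let $g_\varepsilon$ be the piecewise-linear interpolant of $g_0$ on a uniform grid containing $0$, with mesh of order $\varepsilon^{1/\beta}$. Then $\|g_\varepsilon-g_0\|_\infty\le C\varepsilon$. On $[-\eta,\eta]$, the function $h(t)=g_\varepsilon(t/\eta)$ satisfies
$$\int h'^2\le C\varepsilon^{2-2/\beta}/\eta=Cn\varepsilon^2 .$$
Also $\eta/\varepsilon^2=n\varepsilon^2$. By (A2) and (A4), $|B-h|\le\varepsilon$ on $[-\eta,\eta]$ with probability at least $e^{-Cn\varepsilon^2}$. Since $n\varepsilon^2\ge n^{1/3}$,
$$\Pi(\|f-f_0\|_\infty\le C\varepsilon)\ge e^{-Cn\varepsilon^2}, \tag{3}$$
and the same bound holds for $\Pi^K$.

Lemma B1(iv) and (ii) now prove part (ii). For part (iii), take $\beta=1$, and combine Lemma B1(i) with Proposition 1 for $M=\lceil C_2n^{1/3}\rceil$ and $C_2$ large.

**Step 2: a sieve for the conditioned prior.** Use (3) with $\beta=1/2$, so that $\varepsilon=n^{-1/4}$. Let $\mathcal B_n$ consist of the functions $h+e$ on $[-1,1]$ with $h(0)=0$, $\int h'^2\le A^2\sqrt n$ and $\|e\|_\infty\le\varepsilon$. For large $A$, (A4) and (A5) give
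$$\mathbb P(B\notin\mathcal B_n)\le e^{-A^2\sqrt n/8}.$$
By (A6), these functions $h$ have an $\varepsilon$-net of logarithmic size $CA\sqrt n$.

On $\mathcal S_K$ the layers are uniformly Lipschitz. Hence (A6) gives a $1/n$-net for the possible supports $u$, of logarithmic size $Cn^{\bar d/m}\le Cn^{1/10}$. Finally,
$$\|h\circ u-h\circ u'\|_\infty\le An^{1/4}\|u-u'\|_\infty^{1/2}.$$
The resulting functions $f$ therefore have a $C_A\varepsilon$-net of logarithmic size $C_An\varepsilon^2$. Part (i) follows from (A7). ∎

### 6.3 Proof of Corollary 1

Take $K$ large, and let $E_n=\{\|f-f_0\|\le Cn^{-1/4}\}$ with $C$ from Theorem 2(i). Then
$$\Pi(\mathcal S_K\mid\mathcal D_n)\,\Pi^K(E_n\mid\mathcal D_n)\le\Pi(E_n\mid\mathcal D_n).$$
The second factor tends to one, and the right side tends to zero by Theorem 1. Since $\mathcal S_K$ increases with $K$, this proves (i).

Jensen's inequality gives $-\mathbb E_\xi\log\mathcal M_n\le2n$ for every design. On separated designs, Proposition 2 improves this to $CT_n$. Thus $-\mathbb E\log\mathcal M_n\le CT_n$.

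We now use the chain-rule argument of Yang and Barron (1999). Let $p_x$ be the true density of $Y$ given $X=x$, and let $\hat p_{j,x}$ be the predictive density after $j$ observations. Then
$$-\mathbb E\log\mathcal M_n=\sum_{j<n}\mathbb E\int \mathrm{KL}(p_x\|\hat p_{j,x})\,d\mu(x).$$
Both densities have second moment at most $2$. By Cauchy–Schwarz,
$$|\hat f_j(x)-f_0(x)|^2\le8\int\big(\sqrt{p_x}-\sqrt{\hat p_{j,x}}\big)^2\le8\,\mathrm{KL}(p_x\|\hat p_{j,x}).$$
This proves (ii). ∎

### 6.4 Proof of Theorem 3

By Proposition 3(ii) and Markov's inequality, Lemma B1 applies with $\rho=1$ and $T=Cn^{1/(1+4\lambda)}\log^4n$. Use the second bound of Proposition 3(i), with $M$ a large multiple of $T$, rounded up. Lemma B1(i) and (iii) then locate the posterior in $[cT^{-\lambda},C(T/n)^{1/4}]$.

For $\rho<1$, the first bound of Proposition 3(i) and Lemma B1(iv) allow $T=Cn^{1/(1+2\lambda)}$. Lemma B1(i) and (ii) give the interval $[cT^{-\lambda},C(T/n)^{1/2}]$. ∎

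### 6.5 Proof of Proposition 1

Some partial derivative of $f_0$ is nonzero at an interior point. Near that point there is a box in which $f_0$ maps every segment in that direction onto a set containing one fixed interval $I$. Since $f_0$ is Lipschitz, Fubini's theorem gives $\mu(f_0\in I')\ge c_0|I'|$ for all intervals $I'\subset I$.

Cut $I$ into $2M$ intervals of length $h=|I|/(2M)$, and let $I_1,\dots,I_M$ be every second one. Independently of $B$, draw $x_j$ from $\mu$ conditioned on $f_0\in I_j$. With $f=\Psi\circ B\circ u$, call $j$ *bad* if $|f(x_j)-f_0(x_j)|\ge h/2$.

Given $B$, the expected number of bad indices is at most $4\|f-f_0\|^2/(c_0h^3)$. If $\|f-f_0\|\le c/M$ with $c$ small, this is at most $M/20$. Markov's inequality and Fubini's theorem yield
$$\mathbb P(\|f-f_0\|\le c/M)\le2\sup_{x_1,\dots,x_M}\mathbb P_B(\text{at most }M/10\text{ indices are bad}),$$
where the supremum is over points with $f_0(x_j)\in I_j$.

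Fix such points and relabel them so that $u(x_1)\le\dots\le u(x_M)$. Suppose that neither $j$ nor $j+1$ is bad. Then $f(x_{j+1})-f(x_j)$ is nonzero and has the sign of $f_0(x_{j+1})-f_0(x_j)$. Since $\Psi$ is nondecreasing, the same holds for $B(u(x_{j+1}))-B(u(x_j))$.

These $M-1$ increments are independent and symmetric. If at most $M/10$ indices are bad, then at least $M-1-M/5\ge\frac34(M-1)$ of them have a prescribed strict sign. By Hoeffding's inequality, this has probability at most $e^{-(M-1)/8}$. ∎

### 6.6 Proof of Proposition 2

We verify the hypotheses of Lemma B2. Set
$$N=\big\lceil(n/\log^2n)^{1/5}\big\rceil,\qquad a=1/N,\qquad q=10r,\qquad k=\lceil n^{1/q}\rceil .$$
Then $N\log^2n$ and $na^4$ are both of order $T_n$. Moreover, $k^q\ge n$ and $k^{2r}\le Cn^{1/5}$.

**Step 1: independent seeds in the first layer.** Call the second coordinate of $Z_1$ the *free coordinate*, and let $\Sigma$ be its covariance matrix at the design. Given $y\in\mathbb R^n$, disjoint smooth bumps of width $n^{-3}$ produce a function $h$ with $h(X_i)=y_i$ and $\|h\|_{\mathbb H}\le Cn^{3r}|y|_2$. The reproducing property gives
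$$|y|_2^2=\sum_iy_ih(X_i)\le\|h\|_{\mathbb H}\,(y^\top\Sigma y)^{1/2}.$$
Hence $\Sigma\succeq\sigma^2I$ with $\sigma=cn^{-3r}$.

By Lemma B3, we may realize the free coordinate at $X_i$ as $V_i+\sigma R_i\theta_i$. Let $\Theta$ collect $V$, $R$, $B$ and all the other coordinate processes. Then $f(X_i)$ is a function of $(\Theta,\theta_i)$. Define
$$\mathcal G_1=\{|V_i|\le1/4\text{ and }1/n\le R_i\le n\text{ for all }i\}.$$
The condition on $V$ has probability at least $c$ by Lemmas B3 and B4. The condition on $R$ has probability tending to one. Thus $\mathbb P(\mathcal G_1)\ge c$.

**Step 2: a dither with small Fourier transform.** Fix a smooth even $\chi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals one outside $[-2,2]$. On $\mathbb T=\mathbb R/2\pi\mathbb Z$, define
$$\psi(\varphi)=\chi(k\sin2\varphi)\log|\tan\varphi|,$$
with value zero where the first factor vanishes. On the support of $\psi$, both $|\sin\varphi|$ and $|\cos\varphi|$ are at least $1/(2k)$. Therefore $\|\psi\|_{C^j}\le C_jk^j\log n$ for $j\ge0$. Since $\psi(\pi/2-\varphi)=-\psi(\varphi)$, the function $\psi$ has mean zero.

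For uniform $\varphi$, the variable $\log|\tan\varphi|$ has the hyperbolic secant law, with characteristic function $1/\cosh(\pi\omega/2)$ and variance $\pi^2/4$. It equals $\psi(\varphi)$ except with probability $C/k$. Hence
$$|\mathbb Ee^{\mathrm i\omega\psi(\varphi)}|\le C/k\qquad\text{for }|\omega|\ge\log n.$$

Define $S(\varphi_1,\dots,\varphi_q)=\sum_j\psi(\varphi_j)$ and $t_i=Nf_0(X_i)$. Let $\nu_i$ be the law of $t_i+S$ under the uniform probability measure on $\mathbb T^q$. Since $|t_i|\le N/2$ and $|S|\le C\log n$, it is supported in $[-N+1,N-1]$. Moreover,
$$\int S=0,\qquad\int S^2\le C,\qquad|\hat\nu_i(\omega)|\le(C/k)^q\le C/n\quad\text{for }|\omega|\ge\log n. \tag{4}$$

**Step 3: targets for the hidden layers.** Write points of $\mathbb R^D$ as $(s,z,w)\in\mathbb R\times\mathbb C\times\mathbb R^{D-3}$, so that the free coordinate is $\operatorname{Re}z$. Put
$$l_j=2+(3r+1+3j)q\quad(1\le j\le q),\qquad \mathcal I=\{l_1,\dots,l_q\}.$$
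By (2), $l_q=330r^2+10r+2\le L-2$.

In the first layer, the coordinate $s$ has target $f_0$, the free coordinate has no target, and the others have target zero. The remaining targets are
$$
\begin{aligned}
F_2(s,z,w)&=\big(s,\ \tfrac12e^{\mathrm i\operatorname{Re}z},\ 0\big),\\
F_{l+1}(s,z,w)&=\big(s+a\mathbf 1_{\{l\in\mathcal I\}}\chi(8|z|)\psi(\arg z),\ \tfrac12\chi(8|z|)e^{\mathrm ik\arg z},\ 0\big),\quad 2\le l\le L-2,\\
F_L(s,z,w)&=as .
\end{aligned}
$$
Since $a\log n\le1$, all targets have $C^r$ norm at most $Ck^r$ and $C^1$ norm at most $Ck$.

Let $\mathcal G_2$ be the event that every coordinate other than the free one is within $n^{-2}$ of its target in $C^1$. By Lemma B4 and (2),
$$\mathbb P(\mathcal G_2)\ge\exp\big(-Ck^{2r}-Cn^{2\bar d/(m-1)}\big)\ge e^{-Cn^{1/5}}.$$

**Step 4: propagation of a seed.** Fix an outcome in $\mathcal G_1\cap\mathcal G_2$ and an index $i$. Let $y_l=(s_l,z_l,w_l)$ be the output of layer $l$ at $X_i$, viewed as a function of $\theta_i\in[-1,1]$. We have $|\operatorname{Re}z_1|\le1/2$. By induction, for $2\le l\le L-1$,
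$$|s_l-f_0(X_i)|\le Ca\log n,\qquad\big||z_l|-\tfrac12\big|\le2n^{-2},\qquad|w_l|_\infty\le n^{-2}.$$
In particular, no clipping occurs and $\chi(8|z_l|)=1$.

Put $v_l=\sigma R_ik^{l-2}$, and let primes denote derivatives in $\theta_i$. Then $|y_1'|=v_2$. Layer two is $C$-Lipschitz and each later layer is $Ck$-Lipschitz, so $|y_l'|\le Cv_l$ for $l\ge2$.

Let $\phi_l$ be a $C^1$ branch of $\arg z_l$. For $2\le l\le L-2$,
$$z_{l+1}=\tfrac12e^{\mathrm ik\phi_l}+e_l,\qquad|e_l|\le2n^{-2},\qquad|e_l'|\le Cn^{-2}v_l .$$
Consequently,
$$\phi_{l+1}'=\operatorname{Im}(z_{l+1}'/z_{l+1})=k\phi_l'\,(1+O(n^{-2}))+O(n^{-2}v_l).$$
The same computation for layer two gives $\phi_2'=v_2(1+O(n^{-2}))$. Induction, together with $k^q\ge n$, now yields
$$|\phi_l'/v_l-1|\le Cn^{-2},\qquad v_{l_1}\ge cn^3,\qquad v_{l_{j+1}}\ge n^3v_{l_j}. \tag{5}$$

Write $S_i=S(\phi_{l_1},\dots,\phi_{l_q})$. Following the first coordinate through the layers gives $s_{L-1}=f_0(X_i)+aS_i+O(n^{-2})$. Since $N^2n^{-2}\le n^{-8/5}$, we obtain
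$$u(X_i)=a^2\big(t_i+S_i+O(n^{-8/5})\big). \tag{6}$$

**Step 5: the Brownian layer.** The process $W(t)=a^{-1}B(a^2t)$ is a Brownian motion. By (4), Lemma B6 applies to $\nu_1,\dots,\nu_n$ with $\delta=a$. Let $\mathcal K$ be the set defined there, and let $\mathcal G_3$ be the event that $g(t):=W(t)-t$ belongs to $\mathcal K$. The identity has squared Brownian norm $2N$ on $[-N,N]$, so (A2) gives
$$\mathbb P(\mathcal G_3)\ge e^{-CN\log^2n}.$$
The three events are independent. Their intersection $\mathcal G$ therefore has probability at least $e^{-CT_n}$.

Fix $\Theta\in\mathcal G$. By (6) and the Hölder bound on $g$,
$$B(u(X_i))=f_0(X_i)+a\big(S_i+g(t_i+S_i)+O(Nn^{-8/15})\big).$$
The right side lies in $[-1,1]$, and $Nn^{-8/15}\le a$. Hence
$$\Delta_i=a\big(S_i+g(t_i+S_i)\big)+O(a^2). \tag{7}$$

By (5), Lemma B5 applies to the phases $\phi_{l_j}$ with $\epsilon=Cn^{-2}$ and $A=cn^3$. We use it for $H=S+g(t_i+S)$ and for $H=S^2$. The function $S$ is $Cn$-Lipschitz and bounded by $C\log n$. In both cases the error is therefore at most $C(n^{-2}\log^2n+Nn^{-2/3})\le Ca$. Together with (4) and (7), this gives
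$$\mathbb E_\theta\Delta_i=a\int g\,d\nu_i+O(a^2),\qquad\mathbb E_\theta\Delta_i^2\le Ca^2 .$$
Since $g\in\mathcal K$,
$$\sum_{i=1}^n\big[(\mathbb E_\theta\Delta_i)^2+(\mathbb E_\theta\Delta_i^2)^2\big]\le Cna^4\le CT_n .$$
Lemma B2 completes the proof. ∎

### 6.7 Proof of Proposition 3(i)

Put $r_j=M^{-(1-2^{-j})}$, so that $r_0=1$ and $r_j^2=r_{j-1}/M$. By (A4), each $B_j$ maps $[-r_{j-1},r_{j-1}]$ into $[-r_j,r_j]$ with probability at least $e^{-CM}$. This proves the first bound.

For the second, let $t_1<\dots<t_p$ be $\ell$-separated, with $p\le M$, and put $\ell'=\sqrt\ell/(4M)$. Call $j$ *fresh* if $|B(t_j)-B(t_{j'})|\ge\ell'$ for all $j'<j$. Given the earlier increments, $j$ fails to be fresh with probability at most $2M\ell'/\sqrt{2\pi\ell}<1/4$. By the Azuma–Hoeffding inequality, at least $p/2$ indices are fresh, except with probability $e^{-p/8}$.

Start from $M$ points $x_j$ that are $1/M$-separated, and apply this to each layer in turn. By induction, the separation after $j$ layers is at least $r_j/(16M)$. Thus, except with probability $Ce^{-cM}$, at least $2^{-L}M$ of the unclipped outputs are $r_L/(16M)$-separated. Half of these have absolute value at least $cr_L$, and so
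$$\sum_jf(x_j)^2\ge c_1Mr_L^2. \tag{8}$$

Now cut $[-1,1]$ into $2M$ equal intervals, and draw one point from $\mu$ conditioned on every second interval. The left side of (8) has mean at most $CM\|f\|^2$ over this draw. If $\|f\|\le cr_L$ with $c$ small, then (8) fails with probability at least $1/2$ over the points. Fubini's theorem gives the second bound. ∎

### 6.8 Proof of Proposition 3(ii)

Set
$$N=\lceil n^{1/(1+4\lambda)}\rceil,\qquad b_j=(\log^2n/N)^{1-2^{-j}},\qquad h_j=b_{j-1}/N,\qquad a=h_L^{1/2}.$$
Then $b_j=h_j^{1/2}\log n$, the $h_j$ decrease, and $1/N\le a\le N^{-\lambda}\log n$. Since $\lambda>1/2$, we also have $N\le n^{1/3}\le a^{-2}$.

**Step 1: decomposition of the layers.** Let $\tau_i$ be the distance from $X_i$ to the set consisting of $0$ and the other design points. Put $\sigma_i^2=\frac14\min\{\tau_i,1/n\}$. Since $\mathbb P(\tau_i<t)\le Cnt$, we have $\mathbb E\sigma_i^{-1/2}\le Cn^{1/4}$. With probability tending to one,
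$$\frac1n\sum_i\sigma_i^{-1/2}\le n^{1/3}. \tag{9}$$
Fix such a design.

The quadratic form of the inverse covariance of $(B_1(X_i))_i$ is the sum of squared consecutive increments divided by the corresponding gaps, with value zero at the origin. At $y\in\mathbb R^n$ it is at most $\sum_i4y_i^2/\tau_i$. Lemma B3 therefore realizes $B_1(X_i)$ as $V_i+\sigma_iR_i\theta_i$.

For $2\le j<L$, let $U_j$ be the stationary Gaussian process with covariance $\frac12h_je^{-|t|/h_j}$. Its spectral density $[2\pi(\omega^2+h_j^{-2})]^{-1}$ is smaller than the Brownian density $(2\pi\omega^2)^{-1}$. We may thus write
$$B_j=\Lambda_j+U_j-U_j(0),$$
where $\Lambda_j$ is a centered Gaussian process independent of $U_j$. Note that
$$\operatorname{Var}(U_j(t)-U_j(s))\ge\tfrac12\min\{|t-s|,h_j\}. \tag{10}$$
Let $\Theta$ collect $V$, $R$, all $\Lambda_j$, all $U_j$, and $B_L$.

**Step 2: ranges.** By (A1) and (A4), with probability at least $e^{-CN}$,
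$$\max_i|V_i|\le h_1^{1/2},\qquad\sup_{|t|\le b_{j-1}}|\Lambda_j(t)|\le h_j^{1/2}\quad(2\le j<L).$$
Fix such $V$ and $\Lambda_j$.

With probability tending to one, $\max_iR_i\le\log n$ and $|U_j|\le b_j/4$ on $[-b_{j-1},b_{j-1}]$ for all $j$. The latter holds because a standard Ornstein–Uhlenbeck process has expected supremum $O(\sqrt{\log N})$ on $[-N,N]$. On this event, the output of each layer $j<L$ lies in $[-b_j,b_j]$ for every $i$ and $\theta_i$.

Let $\nu_i$ be the law, over $\theta_i$, of $h_L^{-1}$ times the output of layer $L-1$ at $X_i$. On the same event, $\nu_i$ is supported in $[-N,N]$.

**Step 3: Fourier transforms.** Fix $i$. Let $G_j$ be the difference between the outputs of layer $j$ computed with $\theta_i$ and with an independent copy $\theta_i'$. In this step, expectations are over $\theta_i$, $\theta_i'$, $R$ and the $U_j$, without conditioning on the last event of Step 2.

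Let $\kappa_j$ be the supremum of the density of $G_j$. Then $\kappa_1\le\mathbb E(2\sigma_iR_i)^{-1}\le1/\sigma_i$. Given the earlier layers, $G_j$ is Gaussian, and by (10) its variance is at least $\frac12\min\{|G_{j-1}|,h_j\}$. Hence
$$\kappa_j\le\mathbb E|G_{j-1}|^{-1/2}+h_j^{-1/2}\le5\kappa_{j-1}^{1/2}+N .$$
Since $L\ge4$, it follows that $\kappa_{L-2}\le C(\sigma_i^{-1/2}+N)$. Moreover,
$$
\mathbb E|\hat\nu_i(\omega)|^2\overset{(a)}=\mathbb Ee^{\mathrm i\omega G_{L-1}/h_L}\overset{(b)}\le\mathbb E\exp\Big(-\frac{\omega^2\min\{|G_{L-2}|,h_{L-1}\}}{4h_L^2}\Big)\overset{(c)}\le\Big(8\kappa_{L-2}+\frac4{h_{L-1}}\Big)\frac{h_L^2}{\omega^2}.
$$
Here, (a) uses the two independent copies, (b) integrates over $U_{L-1}$, and (c) uses the density bound and $e^{-x}\le1/x$.

By (9) and $h_{L-1}\ge h_L=a^2$,
$$\mathbb E\,\frac1n\sum_i\int_{|\omega|>\log n}\frac{|\hat\nu_i(\omega)|^2}{\omega^2}\,d\omega\le C(n^{1/3}a^4+a^2)\le Ca^2 .$$
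By Markov's inequality and Step 2, the hypotheses of Lemma B6 hold with $\delta=Ca$ and with probability at least $1/2$ over $R$ and the $U_j$.

**Step 4: the output layer.** Given such an outcome, $a^{-1}B_L(h_L\,\cdot)$ belongs to $\mathcal K$ with probability at least $e^{-CN\log^2n}$. In that case $|\Delta_i|\le a$ and $\sum_i(\mathbb E_\theta\Delta_i)^2\le Cna^4$. Since $na^4\le N\log^4n$, Lemma B2 applies with $T=CN\log^4n$. ∎

## Appendix A. Cited Results

Let $G$ be a centered Gaussian element of a separable Banach space, with RKHS $\mathbb H$. Let $E,E'$ be closed symmetric convex sets. Facts (A1), (A2), (A4) and (A5) can be found in Lifshits (2012).

**(A1)** *Anderson's inequality.* For every $x$, $\mathbb P(G+x\in E)\le\mathbb P(G\in E)$. In particular, $\mathbb P(G+G'\in E)\le\mathbb P(G\in E)$ if $G'$ is independent of $G$.

**(A2)** *Cameron–Martin shift.* For $h\in\mathbb H$, $\mathbb P(G-h\in E)\ge e^{-\|h\|_{\mathbb H}^2/2}\,\mathbb P(G\in E)$.

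**(A3)** *Gaussian correlation* (Royen, 2014). $\mathbb P(G\in E\cap E')\ge\mathbb P(G\in E)\,\mathbb P(G\in E')$.

**(A4)** *Brownian small balls.* For $b\ge\varepsilon^2$, $\mathbb P(\sup_{|t|\le b}|B(t)|\le\varepsilon)\ge e^{-Cb/\varepsilon^2}$.

**(A5)** *Borell's inequality.* Suppose that $G$ has Banach norm at most $\varepsilon$ with probability at least $e^{-T}$, and let $M^2\ge8T$. Then $G$ is within $\varepsilon$ of the radius-$M$ ball of $\mathbb H$ with probability at least $1-e^{-M^2/8}$.

**(A6)** *Entropy* (Kolmogorov and Tikhomirov, 1959; Birman and Solomjak, 1967). In the supremum norm, the unit ball of $C^m(Q_p)$ has $\varepsilon$-entropy $O(\varepsilon^{-p/m})$. The unit ball of the Brownian RKHS on $[-1,1]$ has $\varepsilon$-entropy $O(1/\varepsilon)$.

**(A7)** *Contraction from a sieve* (Ghosal and van der Vaart, 2017, Theorem 8.9, specialized to regression functions bounded by one). Let $\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$, and suppose that $\Pi(\|f-f_0\|_\infty\le C\varepsilon_n)\ge e^{-Cn\varepsilon_n^2}$. Suppose also that for every $A$ there are sets of prior mass at least $1-e^{-An\varepsilon_n^2}$ whose supremum-norm $C_A\varepsilon_n$-entropy is at most $C_An\varepsilon_n^2$. Then the posterior is located in $[0,C'\varepsilon_n]$ for some $C'$. The specialization uses the equivalence of the Hellinger and $L^2(\mu)$ distances for bounded regression functions.

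## Appendix B. Internal Lemmas

Lemma B1 collects standard arguments. Part (iii) uses the classical residual-sum-of-squares test; see, for example, Baraud (2002).

**Lemma B1** (From marginal likelihood to posterior radius). *Let $f_0$ and all prior draws be bounded by one. Let $T=T(n)\to\infty$ satisfy $\mathbb P(\mathcal M_{n,\rho}\ge e^{-T})\to1$.*

*(i) If $\Pi(A_n)\le e^{-2T}$, then $\Pi_\rho(A_n\mid\mathcal D_n)\to0$ in probability.*

*(ii) If $\rho<1$, the posterior is located in $[0,C(T/n)^{1/2}]$.*

*(iii) If $\rho=1$, the posterior is located in $[0,C(T/n)^{1/4}]$.*

*(iv) The hypothesis holds with $T=3n\varepsilon_n^2$ if $n\varepsilon_n^2\to\infty$ and $\Pi(\|f-f_0\|_\infty\le\varepsilon_n)\ge e^{-n\varepsilon_n^2}$.*

*Proof.* Direct calculation gives
$$\mathbb E\mathcal L_n(f)^\rho=\Big(\int e^{-\rho(1-\rho)(f-f_0)^2/2}\,d\mu\Big)^n .$$
This is at most one, and for $\rho<1$ it is at most $e^{-cn\|f-f_0\|^2}$. In (i) and (ii), the numerator of the posterior mass of the excluded set therefore has mean at most $e^{-2T}$. Markov's inequality proves both parts.

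For (iii), put $\varepsilon=C(T/n)^{1/4}$. We may assume $\varepsilon\le2$. When $f$ is the regression function, the variables $(Y_i-f_0(X_i))^2$ are independent and uniformly subexponential, with mean $1+\|f-f_0\|^2$. Let $E$ be the event that their average is at most $1+\varepsilon^2/2$.

For $C$ large, Bernstein's inequality gives $\mathbb P_{f_0}(E)\to1$, and $\mathbb P_f(E)\le e^{-cn\varepsilon^4}\le e^{-2T}$ whenever $\|f-f_0\|\ge\varepsilon$. Since $\mathbb E[\mathbf 1_E\mathcal L_n(f)]=\mathbb P_f(E)$, the preceding argument applies on $E$.

For (iv), restrict the prior to the ball, where $\mathbb E\mathcal L_n(f)^{-\rho}\le e^{n\varepsilon_n^2}$. Jensen's inequality gives $\mathbb E[1/\mathcal M_{n,\rho}]\le e^{2n\varepsilon_n^2}$, and Markov's inequality concludes. ∎

**Lemma B2** (Fourth-order cost of centered errors). *Fix the design. Suppose that, under the prior, each $\Delta_i$ is a function of $(\Theta,\theta_i)$, where $\Theta,\theta_1,\dots,\theta_n$ are independent. Suppose that $\mathbb P(\Theta\in\mathcal G)\ge e^{-T}$ and that, for every $\Theta\in\mathcal G$,*
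$$\max_i|\Delta_i|\le2,\qquad\sum_i\big[(\mathbb E_\theta\Delta_i)^2+(\mathbb E_\theta\Delta_i^2)^2\big]\le T .$$
*Then $\mathbb E_\xi[1/\mathcal M_n]\le e^{CT}$ for an absolute constant $C$.*

*Proof.* For $\Theta\in\mathcal G$, put $\ell_i=\mathbb E_\theta e^{\xi_i\Delta_i-\Delta_i^2/2}$. Then $\mathbb E_\xi\ell_i=1$ and $\ell_i\ge e^{-2|\xi_i|-2}$. Taylor expansion in $\Delta_i$ gives
$$|\ell_i-1|\le|\xi_i|\,|\mathbb E_\theta\Delta_i|+C(1+\xi_i^2)e^{2|\xi_i|}\,\mathbb E_\theta\Delta_i^2 .$$
Since $1/\ell=2-\ell+(\ell-1)^2/\ell$, we obtain
$$\mathbb E_\xi[1/\ell_i]\le1+C\big[(\mathbb E_\theta\Delta_i)^2+(\mathbb E_\theta\Delta_i^2)^2\big].$$
By independence of the $\theta_i$, we have $\mathcal M_n\ge e^{-T}\,\mathbb E_\Theta[\prod_i\ell_i\mid\mathcal G]$. Jensen's inequality then gives $1/\mathcal M_n\le e^T\,\mathbb E_\Theta[\prod_i\ell_i^{-1}\mid\mathcal G]$. Integrating over the independent $\xi_i$ proves the claim. ∎

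**Lemma B3** (Uniform seeds). *Let $G$ be a centered Gaussian vector whose covariance dominates $\operatorname{diag}(\sigma_i^2)$. Then $G$ has the law of $(V_i+\sigma_iR_i\theta_i)_i$, where $V$ is centered Gaussian, each $R_i$ has the chi distribution with three degrees of freedom, and each $\theta_i$ is uniform on $[-1,1]$. The vector $V$ and all $R_i,\theta_i$ are independent. For every $b>0$,*
$$\mathbb P(\max_i|V_i|\le b)\ge\mathbb P(\max_i|G_i|\le b).$$

*Proof.* Split off independent $N(0,\sigma_i^2)$ variables. One coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$, so $R_i\theta_i$ is standard normal. The inequality is (A1). ∎

The next lemma is an elementary case of the link between entropy and small balls (Kuelbs and Li, 1993).

**Lemma B4** (Cost of one coordinate). *Let $Z$ have type $(m,r)$ on $Q_p$. There are constants $K_1,C$ such that, for all $h\in C^r(Q_p)$ and $0<\zeta<1$,*
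$$\mathbb P\big(\|Z-h\|_{C^1}\le\zeta,\ \|Z-h\|_{C^m}\le K_1\big)\ge\exp\big(-C\|h\|_{C^r}^2-C\zeta^{-p/(m-1)}\big).$$

*Proof.* Choose $K_1$ with $\mathbb P(\|Z\|_{C^m}\le K_1)\ge1/2$. Apply (A6) to a function and to its first derivatives. This covers the $C^m$ ball of radius $K_1$ by $\exp(C\zeta^{-p/(m-1)})$ balls of $C^1$ radius $\zeta$. By (A1), none of them has larger probability than the centered one. Hence
$$\mathbb P(\|Z\|_{C^1}\le\zeta)\ge\tfrac12\exp(-C\zeta^{-p/(m-1)}).$$
Now apply (A3) and then (A2). ∎

**Lemma B5** (Equidistribution of separated phases). *Let $\phi_1,\dots,\phi_q\in C^1[-1,1]$ satisfy $|\phi_j'/v_j-1|\le\epsilon\le1/2$, where $v_1\ge A\ge1$ and $v_{j+1}\ge Av_j$. Let $H$ be continuous on $\mathbb T^q$, with modulus of continuity $w_H$ in the maximum metric. For $\theta$ uniform on $[-1,1]$,*
$$\Big|\mathbb EH(\phi_1(\theta),\dots,\phi_q(\theta))-\int H\Big|\le Cq\big[(\epsilon+A^{-1})\|H\|_\infty+w_H(6\pi/A)\big].$$

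*Proof.* Cut $[-1,1]$ into consecutive intervals on which $\phi_q$ increases by $2\pi$, and one remainder. Each piece has length at most $4\pi/v_q$. On a full interval, every earlier phase varies by at most $6\pi/A$. Conditionally on that interval, $\phi_q$ modulo $2\pi$ has density $1+O(\epsilon)$ with respect to the uniform law.

Replacing $H$ by its average over the last variable therefore changes the expectation by at most $C(\epsilon+A^{-1})\|H\|_\infty+2w_H(6\pi/A)$. Averaging increases neither $\|H\|_\infty$ nor $w_H$, so the step can be repeated $q$ times. ∎

**Lemma B6** (Brownian paths with small averages). *Let $1\le N\le n$ be an integer and let $\delta\ge1/n$. Let $\nu_1,\dots,\nu_n$ be probability measures on $[-N,N]$ with*
$$\frac1n\sum_i\int_{|\omega|>\log n}\frac{|\hat\nu_i(\omega)|^2}{\omega^2}\,d\omega\le\delta^2 .$$
*Let $\mathcal K$ be the set of $g\in C[-N,N]$ such that*
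$$\|g\|_\infty\le1,\qquad|g(t)-g(s)|\le N|t-s|^{1/3}\ \text{ for all }s,t,\qquad\frac1n\sum_i\Big(\int g\,d\nu_i\Big)^2\le4\delta^2 .$$
*Then a Brownian motion $W$ satisfies $\mathbb P(W\in\mathcal K)\ge e^{-CN\log^2n}$.*

*Proof.* Put $\Omega=\log n$. Let $U$ be stationary Gaussian with spectral density $(2\pi\omega^2)^{-1}\mathbf 1_{\{|\omega|>\Omega\}}$. Let $\Lambda_0$ be the integral from zero of an independent stationary Gaussian process with spectral density $(2\pi)^{-1}\mathbf 1_{\{|\omega|\le\Omega\}}$. With $\Lambda=\Lambda_0-U(0)$, the process $W=\Lambda+U$ is a Brownian motion. The process $\Lambda$ is smooth, and on $[-N,N]$
$$\mathbb E\Lambda(t)^2\le N+1,\qquad\mathbb E\Lambda^{(j)}(t)^2\le\Omega^{2j}\quad(j\ge1).$$

Put $J=\lceil e^2\Omega\rceil$. Consider the following symmetric convex events for the Gaussian pair $(\Lambda_0,U)$.

1. $\|W\|_\infty\le1$. By (A4), this has probability at least $e^{-CN}$.
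2. $W$ satisfies the Hölder bound. By Brownian scaling, this has probability at least $c$.
3. $\frac1n\sum_i(\int U\,d\nu_i)^2\le\delta^2$. The left side has mean at most $\delta^2/(2\pi)$, so the probability is at least $1/2$.
4. $\frac1{(J-1)!}\int_{-N}^N|\Lambda^{(J)}|\le\frac1{2n}$. The left side has mean at most $2NJ\,\Omega^J/J!\le2NJe^{-J}\le2NJn^{-7}$, so the probability is at least $1/2$.
5. $|\Lambda^{(j)}(p)|/j!\le\frac1{2nJ}$, for each pair of integers $0\le j<J$ and $-N\le p<N$. Each of these $2NJ$ Gaussian variables has standard deviation at most $e^\Omega=n$, so each event has probability at least $n^{-3}$.

By (A3), all these events hold together with probability at least $e^{-CN\log^2n}$. By 4, 5 and Taylor's formula on each interval $[p,p+1]$, we then have $\|\Lambda\|_\infty\le1/n\le\delta$. Together with 1–3, this gives $W\in\mathcal K$. ∎

## References

K. Abraham and N. Deo. Deep Gaussian process priors for Bayesian inference in nonlinear inverse problems. arXiv:2312.14294, 2023.

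F. Aurzada and M. Lifshits. On the small deviation problem for some iterated processes. *Electronic Journal of Probability*, 14, 2009.

F. Bachoc and A. Lagnoux. Posterior contraction rates for constrained deep Gaussian processes in density estimation and classification. arXiv:2112.07280, 2021.

Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8, 2002.

A. Barron, M. Schervish, and L. Wasserman. The consistency of posterior distributions in nonparametric problems. *Annals of Statistics*, 27, 1999.

A. Bhattacharya, D. Pati, and Y. Yang. Bayesian fractional posteriors. *Annals of Statistics*, 47, 2019.

M. Birman and M. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73, 1967.

I. Castillo. Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics*, 2, 2008.

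I. Castillo and T. Randrianarisoa. Deep horseshoe Gaussian processes. arXiv:2403.01737, 2024.

A. Damianou and N. Lawrence. Deep Gaussian processes. *AISTATS*, 2013.

G. Finocchio and J. Schmidt-Hieber. Posterior contraction for deep Gaussian process priors. *Journal of Machine Learning Research*, 24(66), 2023. arXiv:2105.07410.

S. Ghosal and A. van der Vaart. *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press, 2017.

M. Giordano, K. Ray, and J. Schmidt-Hieber. On the inability of Gaussian process regression to optimally learn compositional functions. *NeurIPS*, 2022.

R. Gray and T. Stockham. Dithered quantizers. *IEEE Transactions on Information Theory*, 39, 1993.

A. Kolmogorov and V. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14, 1959.

J. Kuelbs and W. Li. Metric entropy and the small ball problem for Gaussian measures. *Journal of Functional Analysis*, 116, 1993.

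M. Lifshits. *Lectures on Gaussian Processes*. Springer, 2012.

M. Mohammadigohari. Variation Brownian kernel ladders. arXiv:2608.13882, 2026.

T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 48, 2014.

M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

A. van der Vaart and H. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. *Annals of Statistics*, 36, 2008.

A. van der Vaart and H. van Zanten. Information rates of nonparametric Gaussian process methods. *Journal of Machine Learning Research*, 12, 2011.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.

T. Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 34, 2006.
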